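# Newsvendor Problems with Demand Shocks and Few Order Changes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

O'Neil, Zhao, Sun, and Wei (2016) showed that a newsvendor who knows only the demand range can approach the mismatch cost of the best plan with $k$ constant pieces. That plan changes its order at most $k-1$ times, whereas their algorithm may change its order in all $t$ periods. We determine how far this gap can be closed for uncensored, real-valued demands that are fixed in advance. Suppose a rule must come within a factor $\alpha_k$ of the best $k$-piece plan, up to an additive allowance, for every $k\le N$. We prove that $\Theta(\sum_{k\le N}\ln t/\ln\alpha_k)$ expected order changes are necessary and sufficient. For deterministic rules, the $k$th term is further divided by $\varepsilon_k=\min\{1,\alpha_k-1\}$. The bounds match for fixed unit costs and nondecreasing factors, provided that the allowance per piece is at least a constant times $\ln t/\varepsilon_1$ and the parameters are polynomially smaller than $t$. In particular, a common factor $1+\varepsilon\le2$ takes $\Theta(N\ln t/\varepsilon)$ changes with randomization and $\Theta(N\ln t/\varepsilon^2)$ without it.

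***Subject Areas: Demand Shocks, Inventory Management, Lower Bounds, Newsvendor Problem, and Online Learning.***

## INTRODUCTION AND MOTIVATION

Many sellers of perishable goods buy through standing orders. The same quantity arrives every period until the seller revises it, and each revision can disturb a supplier's production or delivery schedule. A seller who faces demand shocks must revise the order sometimes, but would like to do so rarely.

O'Neil, Zhao, Sun, and Wei (2016) use such a seller as their benchmark. Their semi-static optimum, SSTOPT, knows all $t$ demands and changes its order at most $k-1$ times. Their Theorem 2 shows that the algorithm WMNS–DSE, suitably tuned, has mismatch cost at most $1+\varepsilon$ times that of SSTOPT, plus $O(k\ln(t/\varepsilon)/\varepsilon)$. This holds for every $k$ at once. However, WMNS–DSE is not itself semi-static, since it recomputes its order after every demand.

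In this article, we ask how many order changes such a guarantee requires. We allow a different factor $\alpha_k$ for each $k\le N$. Theorem 1 gives a lower bound for every online rule, and Theorem 2 gives rules that attain it up to a constant. For fixed unit costs, and in the parameter range stated in those theorems, there are three consequences.

First, the factor $1+\varepsilon$ for all $k\le N$ can be kept with $O(N\ln t/\varepsilon^2)$ deterministic changes, and this order cannot be reduced. Randomization saves a factor of order $1/\varepsilon$ and no more.

Second, a rule that changes its order only $O(N)$ times must accept a factor that grows as a power of $t$.

Third, the requirements for different $k$ add up. Any one of the targets $\alpha_k=1+k/N$ can be met with $O(N\ln t)$ expected changes, but meeting all of them takes $\Theta(N\ln N\ln t)$. The extra factor $\ln N$ disappears if demand takes only two known values.

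## LITERATURE REVIEW

We first review distribution-free ordering and then learning with a limited number of decision changes.

### Newsvendor Problem with Arbitrary Demand Sequences

Levina, Levin, McGill, Nediak, and Vovk (2010) compete with the best fixed order. Zhang, Vovk, and Zhang (2014) compete with switching plans, and Lugosi, Markakis, and Neu (2024) do so with censored demand. O'Neil et al. (2016) obtain their multiplicative guarantee by extending the weighted majority algorithms of Littlestone and Warmuth (1994). These papers do not limit the changes made by the online seller.

### Online Learning with Few Switches

Kalai and Vempala (2005) and Geulen, Vöcking, and Winkler (2010) correlate successive random decisions so that they rarely differ. For convex losses and a budget of $S$ switches, Chen, Yu, Lawrence, and Karbasi (2020) show that the deterministic minimax regret against a fixed decision is $\Theta(t/\sqrt S)$. Sherman and Koren (2021) obtain the rate $t/S$ for randomized rules when $S=O(\sqrt t)$. Moving benchmarks are treated by Blum and Burch (2000) and Daniely and Mansour (2019) for finitely many experts. For smooth convex losses, Mhaisen and Iosifidis (2026) bound regret plus the number of switches by $\tilde O(\sqrt{kt})$.

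The lower bounds of Chen et al. and of Sherman and Koren show that regret $\varepsilon t$ requires order $\varepsilon^{-2}$ or $\varepsilon^{-1}$ switches. They give neither the factor $\ln t$ nor the sum over $k$. On the algorithmic side, the standard route to a multiplicative bound runs a shifting-experts algorithm (Herbster & Warmuth, 1998) on a grid and doubles a guess of the benchmark's cost. It pays one logarithm for the grid and another for the doubling. Our rules pay only one.

Yi and Zhang (2009) and Bienkowski and Schmid (2010) study how to track an observed signal with few updates. The latter minimize tracking error plus a fixed price per update, whereas we bound the two quantities separately.

We borrow several tools. The single-scale adversary in Appendix A adapts that of Chen et al. (2020). Nested intervals with growing repetition counts are familiar from online facility location (Fotakis, 2008), and median-based phases from Bienkowski and Schmid (2010). We also use projected gradient steps (Zinkevich, 2003), the perturbed-leader argument (Kalai & Vempala, 2005), and the threshold representation of newsvendor cost (see Ehm, Gneiting, Jordan, & Krüger, 2016). The arguments we need are given in full.

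## ALGORITHM DESCRIPTION AND THEORETICAL BOUNDS

Table 1 lists the main symbols. We choose units so that demands and orders lie in $[0,1]$ and $\max\{u,o\}=1$. The mismatch cost, which O'Neil et al. call absolute regret, is

$$\ell(q,d)=u(d-q)^++o(q-d)^+ .$$

Thus $|q-d|/\kappa\le\ell(q,d)\le|q-d|$. We assume $t\ge3$. Constants in $O(\cdot)$ depend only on $\kappa$ unless we say otherwise. We write $\operatorname{clip}$ for projection onto $[0,1]$.

**Table 1:** Major notation.

| Symbol | Meaning |
|---|---|
| $u,\ o$ | Positive per-item underage and overage costs |
| $\kappa$ | $\max\{u,o\}/\min\{u,o\}$ |
| $d_j$ | Demand in period $j\in\{1,\dots,t\}$ |
| $\mathrm{OPT}_k$ | Least cost of a plan with at most $k$ constant pieces (SSTOPT) |
| $L(A),\ S(A)$ | Expected cost and expected number of order changes of rule $A$ |
| $\alpha_k$ | Required factor against $\mathrm{OPT}_k$ |
| $\varepsilon_k$ | $\min\{1,\alpha_k-1\}$ |
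| $N$ | Largest number of pieces considered |
| $B$ | Additive allowance per piece |

The demand sequence is arbitrary but fixed in advance. An *online rule* knows $t$ and sees $d_j$ after ordering in period $j$. The law $P_j$ of its order therefore depends only on earlier demands.

The order changes between periods $j$ and $j+1$ with probability at least the total variation distance $\mathrm{TV}(P_j,P_{j+1})$. Maximal coupling of consecutive orders attains equality. We may thus specify a rule by its laws and take $S=\sum_j\mathrm{TV}(P_j,P_{j+1})$.

**Definition 1:** Let $1<\alpha_1\le\dots\le\alpha_N$ and $B\ge1$. A rule $A$ *meets the targets* if, on every demand sequence,

$$L(A)\le\alpha_k(\mathrm{OPT}_k+kB),\qquad k=1,\dots,N. \tag{1}$$

For example, take $t$ experts and $1-\beta=\delta=\varepsilon/4$ in Theorem 2 of O'Neil et al., where $0<\varepsilon\le1$. Then WMNS–DSE satisfies (1) with $\alpha_k=1+\varepsilon$ and $B=O(\ln(t/\varepsilon)/\varepsilon)$.

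Our bounds are expressed through

$$\Psi_{\rm rand}=\sum_{k=1}^N\frac{\ln t}{\ln\alpha_k},\qquad \Psi_{\rm det}=\sum_{k=1}^N\frac{\ln t}{\varepsilon_k\ln\alpha_k}.$$

### A Lower Bound on Order Changes

**Theorem 1:** For each $\gamma\in(0,1)$ there are $c>0$ and $t_0$, depending only on $\gamma$ and $\kappa$, with the following property. Suppose that

$$t\ge t_0,\qquad NB/\varepsilon_1\le t^{1-\gamma},\qquad \alpha_N\le t^{\gamma/4}. \tag{2}$$

Then every online rule $A$ that meets the targets has $S(A)\ge c\Psi_{\rm rand}$ on some demand sequence. If $A$ is deterministic, then $S(A)\ge c\Psi_{\rm det}$ on some demand sequence.

The proof is in Appendix A. After each shock, demand is confined to shorter and shorter intervals for longer and longer times. Every scale then matters equally, and the rule must change its order repeatedly at a constant fraction of the scales. After $k-1$ shocks, the rule cannot know whether another will come. It must therefore pay for the accuracy $\alpha_k$ even on sequences that later contain many more shocks.

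### A Constant-Factor Algorithm

We first build *preview rules*, which see $d_j$ before ordering in period $j$. Delaying a preview rule by one period gives an online rule. Since period costs lie in $[0,1]$, the delay adds at most $1+S$ to the cost and at most one change.

The first rule divides time into phases and re-estimates demand at geometrically spaced times within each phase. Acting on every estimate could take order $k\ln^2t$ changes. The rule therefore reuses the median of an earlier, sufficiently long phase whenever the new data permit.

**Algorithm 1. ANCHOR** (integer parameters $k\ge1$ and $R\ge2$)

Step 1. **Form phases.** Let $V_p$ be $k$ plus the least value of $\sum_j|x_j-d_j|$ over plans $x$ with at most $k$ pieces on phases $1,\dots,p$. Set $V_0=k$ and $\lambda_p=RV_{p-1}/k$. Extend phase $p$ as long as the total absolute deviation of its demands from their median is at most $\lambda_p$. Let $n_p$ be its final length and $\mu_p$ a final median.

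Step 2. **Form cells.** For $r\ge0$, cell $(p,r)$ consists of the positions of phase $p$ that lie in $[R^r,R^{r+1})$. It exists if $n_p\ge R^r$. Let $\mu_{p,r}$ be a median of the demands at positions in $(R^r/2,R^r]$. The cell's *predecessor* is the latest phase $p'<p$ with $n_{p'}\ge R^r$, if there is one.

Step 3. **Order.** If the predecessor exists and $R^r|\mu_{p'}-\mu_{p,r}|\le5\lambda_p$, order $\mu_{p'}$ throughout the cell and call the cell *recalled*. Otherwise order $\mu_{p,r}$ throughout and call the cell *fresh*.

**Lemma 1:** ANCHOR is a deterministic preview rule with $O(k(1+\log_Rt))$ changes. Its orders $z_j$ satisfy

$$\sum_j|z_j-d_j|\le184R^2(k+\kappa\,\mathrm{OPT}_k).$$

The proof is in Appendix B.

### Reducing the Factor to $1+\varepsilon$

We next correct the anchor by learning the residuals $d_j-z_j$. The following lemma does this with a number of changes that is independent of the length and scale of the residual sequence.

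**Lemma 2:** For $\lambda>0$ and $0<\varepsilon\le1$, there is a randomized preview rule with outputs $Q_j\in[-1,1]$ that has the following property. On any finite sequence $y_j\in[-1,1]$ with $\sum_j|y_j|\le\lambda$, it makes $O(1/\varepsilon)$ expected changes. Moreover, for every interval $I$ of periods and every $x\in[-1,1]$,

$$\sum_{j\in I}\mathbb E\,\ell(Q_j,y_j)\le\sum_{j\in I}\ell(x,y_j)+2\varepsilon\lambda .$$

The rule need not know the length of the sequence.

**Algorithm 2. REFINE** (parameters $k$ and $\varepsilon$)

Run ANCHOR with $R=2$ and set the budget $\lambda=1$. In each period $j$, perform the following steps.

Step 1. **Check the anchor.** If a block is open and $z_j\ne z_{j-1}$, close it as a *down block* and divide $\lambda$ by $1+1/k$.

Step 2. **Open a block.** If no block is open, open one and start a new copy of the rule of Lemma 2 with the current budget.

Step 3. **Order.** If period $j$ takes the block's total of $|d-z|$ above $\lambda$, order $d_j$, close the block as an *up block*, and multiply $\lambda$ by $1+1/k$. Otherwise give $y_j=d_j-z_j$ to the block's rule and order $\operatorname{clip}(z_j+Q_j)$.

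**Lemma 3:** REFINE is a preview rule with $O(k\ln t/\varepsilon)$ expected changes. Its expected cost is at most $\mathrm{OPT}_k+O(\varepsilon(\mathrm{OPT}_k+k))$.

Both lemmas are proved in Appendix C.

### Deterministic Orders and Several Targets

The next lemma removes randomization by ordering a trimmed mean that is only occasionally updated.

**Lemma 4:** Let $0<\delta\le1/4$ and let $P_1,P_2,\dots$ be laws on $[0,1]$. One can choose $q_j\in[0,1]$ from $P_1,\dots,P_j$ so that

$$\ell(q_j,d)\le\frac{\mathbb E_{Q\sim P_j}\ell(Q,d)}{1-2\delta}\quad\text{for all }d\in[0,1],$$

and $q_j$ changes at most $\delta^{-1}\sum_j\mathrm{TV}(P_j,P_{j+1})$ times.

We also need to combine rules designed for different $k$.

**Lemma 5:** Let $A,A'$ be online rules, let $\tau>0$, and put $\nu=2\ln(1+t)/\tau$. There is an online rule with

$$L\le\min\{e^\tau(1+L(A)),\,1+L(A')\}+\nu,\qquad S\le S(A)+S(A')+\nu .$$

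If $A$ and $A'$ are deterministic and $0<\delta\le1/4$, there is a deterministic rule whose cost is at most $(1-2\delta)^{-1}$ times this cost bound and which makes at most $S(A)+S(A')+\nu/\delta$ changes.

Together, these lemmas give the matching upper bound. The proofs are in Appendix D.

**Theorem 2:** There is a constant $c_1$, depending only on $\kappa$, such that the following holds whenever $\alpha_N\le t$ and $B\ge c_1\ln t/\varepsilon_1$. Some randomized online rule meets the targets with $S=O(\Psi_{\rm rand})$ on every demand sequence. Some deterministic online rule meets them with $S=O(\Psi_{\rm det})$ on every demand sequence.

## SPECIAL CASES AND RESULTS

Table 2 evaluates the bounds for three sets of targets.

**Table 2:** Order of the optimal worst-case number of changes, under (2) and $B\ge c_1\ln t/\varepsilon_1$. Constants depend on $\gamma$ and $\kappa$.

| Targets for $k\le N$ | Randomized | Deterministic |
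|---|---|---|
| $\alpha_k=1+\varepsilon\le2$ | $N\ln t/\varepsilon$ | $N\ln t/\varepsilon^2$ |
| $\alpha_k=\alpha\ge2$ | $N\ln t/\ln\alpha$ | $N\ln t/\ln\alpha$ |
| $\alpha_k=1+k/N$, $N\ge2$ | $N\ln N\ln t$ | $N^2\ln t$ |

### Effect of a Small Change Budget

Suppose the first two conditions in (2) hold, and a rule achieves a common factor $\alpha$ with at most $S$ expected changes. Theorem 1 gives

$$\alpha\ge t^{\min\{\gamma/4,\ cN/S\}}.$$

Thus no fixed multiple of the benchmark's change budget suffices for a bounded factor.

### Effect of Real-Valued Demand

The factor $\ln N$ in the last row of Table 2 is the price of not knowing the number of shocks. Indeed, the first row shows that the single target $1+k/N$ against $\mathrm{OPT}_k$ takes only $O(N\ln t)$ expected changes. This price cannot be detected with two-point demand, for which the cost is linear in the order.

**Proposition 1:** If all demands lie in $\{0,1\}$, an online rule satisfies (1) with $\alpha_k=1+k/N$ and $B=1+4N\ln(1+t)$, using at most $4N\ln(1+t)$ expected changes.

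The proof is in Appendix E. For $N\le t^{1/4}$ and large $t$, Theorem 1 shows that the same targets require $\Omega(N\ln N\ln t)$ changes when demands range over $[0,1]$.

## CONCLUDING REMARKS

We have determined, up to constants and in the stated parameter range, how often a newsvendor must revise an order to compete with semi-static plans. For a fixed factor and a bounded number of shocks, the guarantee of O'Neil et al. (2016) needs only logarithmically many revisions, and logarithmically many are unavoidable.

Several questions remain. Our constants depend on $\kappa$, so we have not found the best dependence on the critical fractile. The lower bound uses finely spaced demands, and fewer changes may suffice on a coarse integer grid. The upper bound requires an allowance of order $\ln t/\varepsilon_1$ per piece, and we have not treated smaller allowances. Finally, we have not studied running time or empirical performance.

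## APPENDIX A: PROOF OF THEOREM 1

We use two constructions with a common structure.

**Duels.** A *duel* on an interval $[b,b+\sigma]$ is a stretch of periods in which every demand is an endpoint of the interval. Put $(s_j,w_j)=(1,u)$ for the upper endpoint and $(-1,o)$ for the lower one. Map the interval affinely onto $[-1,1]$. An order with coordinate $v$ then costs $\sigma w_j(1-s_jv)/2$.

Let $y_j$ be the expected coordinate of the rule's order after projection onto the interval. Projection does not increase cost, so the rule's expected cost in period $j$ is at least

$$\sigma w_j(1-s_jy_j)/2. \tag{3}$$

The number $y_j$ is determined by earlier demands. Choosing $d_j$ as a function of $y_1,\dots,y_j$ therefore produces a nonrandom sequence. If $y$ moves by more than $\zeta$ between two periods of a duel, the two orders differ with probability at least $\zeta/2$. For a deterministic rule they certainly differ.

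**Segments and stages.** A *segment* with parameters $(D,\rho)$ consists of $D$ duels. The first is on $[0,1]$. After each duel, the interval is replaced by a subinterval that is $\rho$ times shorter and shares one of its endpoints. The *comparison plan* orders, throughout the segment, a point of the interval that remains after the last duel.

For $k=1,2,4,\dots$ with $k\le N$, *stage $k$* consists of segments $\lfloor k/2\rfloor+1,\dots,k$. Let $L$ and $L^*$ be the costs of the rule and the comparison plan through stage $k$. Then

$$L\le\alpha_k(L^*+kB). \tag{4}$$

To see this, complete that prefix to $t$ periods with demands equal to the plan's last order. The completed sequence has $\mathrm{OPT}_k\le L^*$, and (1) applies. After the last stage, we pad the constructed sequence arbitrarily.

**Construction I.** Use only the stages with $\varepsilon_k\le1/128$. By monotonicity, these form an initial run of stages. Set

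$$U=256B/\varepsilon_1,\qquad \rho=16,\qquad D=\lfloor\log_{16}t^{\gamma/2}\rfloor .$$

In a duel of width $\sigma$ in stage $k$, write $\varepsilon=\varepsilon_k$ and $X=\varepsilon U/\sigma\ge256$. Maintain the sums $x=\sum s_jw_j$ and $W=\sum w_j$ over the duel so far. Also maintain a reference value $\tilde y$. It is set to $y_j$ in the duel's first period and reset to $y_j$ whenever $|y_j-\tilde y|>\varepsilon$.

In each period, after any reset, choose $s_j=1$ if $x/X\ge\tilde y$ and $s_j=-1$ otherwise. End the duel when $|x|\ge X$ or $W\ge X/(128\varepsilon)$. Keep the upper subinterval if $x\ge0$ and the lower one otherwise.

Since $w_j\le1$, the final values satisfy $|x|\le5X/4$ and $W\le X/(64\varepsilon)$. Since $w_j\ge1/\kappa$, a segment lasts at most $\kappa U16^D$ periods. By (2), all segments together last at most $256\kappa t^{1-\gamma/2}$ periods, which is at most $t$ for large $t$.

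The resets divide a duel into $n$ runs. Within a run the sign $s$ is constant, because $x/X$ moves away from $\tilde y$. Suppose a run starts at $x_0$ and has total weight $m$. It increases $x^2/(2X)$ by

$$\frac{smx_0}{X}+\frac{m^2}{2X}\ \ge\ sm\tilde y+\frac{m^2}{2X}.$$

Summing over runs, and using Cauchy–Schwarz and $|y_j-\tilde y|\le\varepsilon$, gives

$$\sum_js_jw_jy_j\le\frac{x^2}{2X}-\frac{W^2}{2Xn}+\varepsilon W .$$

The comparison plan has a coordinate $v$ with $vx\ge7|x|/8$. Its cost in the duel is $\sigma(W-vx)/2\le U/128$. By (3) and $x^2/(2X)\le5|x|/8$, the rule's cost minus the plan's cost is at least

$$\frac\sigma2\left(\frac{|x|}4+\frac{W^2}{2Xn}-\varepsilon W\right). \tag{5}$$

Call the duel *quiet* if $n\le(128\varepsilon)^{-2}$. In a quiet duel, either stopping condition makes the first two terms in parentheses sum to at least $X/4$. Hence (5) is always at least $-\varepsilon U/128$, and it is at least $\varepsilon U/8-\varepsilon U/128$ in a quiet duel.

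Suppose at least half the duels of stage $k$ are quiet. There are then at least $kD/4$ quiet duels in that stage. There are $kD$ duels so far, all with $\varepsilon\le\varepsilon_k$. Therefore

$$L-L^*\ge\frac{3kD\varepsilon_kU}{128},\qquad L^*\le\frac{kDU}{128}.$$

But (4) gives $L-L^*\le\varepsilon_kL^*+2kB$. It follows that $D\varepsilon_kU\le128B$, which contradicts the choice of $U$.

Thus stage $k$ has at least $kD/4$ duels that are not quiet. Each has $n\ge2$, and so contains $n-1\ge\frac12(128\varepsilon_k)^{-2}$ resets. Each reset accounts for at least $\varepsilon_k/2$ expected changes since the previous reference period, or for one change if the rule is deterministic. Stage $k$ therefore forces $\Omega(k\ln t/\varepsilon_k)$ expected changes, and $\Omega(k\ln t/\varepsilon_k^2)$ changes for a deterministic rule.

**Construction II.** Use all stages. Set $U=B\ln t$, and in stage $k$ set

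$$\rho=64\kappa\alpha_k,\qquad D=\lfloor\log_\rho t^{\gamma/2}\rfloor,\qquad \omega=U\rho/D .$$

For large $t$, (2) gives $D\ge1$, and hence $D\ge\gamma\ln t/(4\ln\rho)$. Also $\omega\ge1$.

A duel of width $\sigma$ repeats one endpoint for $\lceil\omega/\sigma\rceil\le2\omega/\sigma$ periods. Choose the endpoint so that $sy\le0$ in the duel's first period, and keep the subinterval at that endpoint. A segment lasts at most $4Ut^{\gamma/2}$ periods, so all segments fit in the horizon for large $t$. The comparison plan pays at most $2\omega/\rho$ per duel, and hence at most $2U$ per segment.

Call a duel quiet if $y$ stays within $1/2$ of its first value. By (3), a quiet duel costs the rule at least $\omega/(4\kappa)$. If half the duels of stage $k$ were quiet, then

$$L\ge\frac{kD}4\cdot\frac{\omega}{4\kappa}=4\alpha_kkU>\alpha_k(2kU+kB),$$

contrary to (4). Every other duel contains at least $1/4$ expected changes. Stage $k$ therefore forces $\Omega(k\ln t/\ln(64\kappa\alpha_k))$ expected changes.

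**Conclusion.** We always have $\varepsilon_k\le2\ln\alpha_k$. If $\varepsilon_k>1/128$, then $\ln(64\kappa\alpha_k)=O(\varepsilon_k\ln\alpha_k)$. One of the two constructions thus forces at least a constant times $\sum k\ln t/\ln\alpha_k$ expected changes, where the sum is over powers of two $k\le N$. For a deterministic rule, the same holds with $\sum k\ln t/(\varepsilon_k\ln\alpha_k)$. Since $\alpha_k$ is nondecreasing, these sums are at least $\Psi_{\rm rand}$ and $\Psi_{\rm det}$, respectively. ∎

## APPENDIX B: PROOF OF LEMMA 1

We use two elementary facts. First, if $\mu$ is a median of $n$ demands, the triangle inequality gives

$$n|\mu-x|\le2\sum|d-x|\quad\text{for every }x. \tag{6}$$

Second, in a row of $m$ heights, call a pair *visible* if every height strictly between them is smaller than both. There are at most $2m$ visible pairs. Indeed, charge each pair to a member of smaller or equal height. Its partner is the nearest entry on that side that is at least as high.

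**Phases.** Let there be $J$ phases, and put $V=V_J\le k+\min\{t,\kappa\,\mathrm{OPT}_k\}$. Split phases $p+1,\dots,p+4k$ into $2k$ consecutive pairs. By Step 1, every constant order has total absolute deviation greater than $\lambda_{p+1}$ on each pair. A $k$-piece plan is constant on at least $k+1$ of the pairs. Hence $V_{p+4k}\ge RV_p$ whenever $p+4k\le J$, and so

$$J\le4k(1+\log_R(1+t)),\qquad \sum_p\lambda_p\le8RV. \tag{7}$$

**Cells.** Within a phase, the windows that define the $\mu_{p,r}$ are disjoint, and window $r$ has at least $R^r/2$ elements. Thus (6) gives

$$\sum_rR^r|\mu_{p,r}-\mu_p|\le4\lambda_p. \tag{8}$$

For a cell with a predecessor, let $\Delta=R^r|\mu_{p'}-\mu_p|$. By (8), $\Delta\le9\lambda_p$ if the cell is recalled, and $\Delta>\lambda_p$ if it is fresh.

**Grouping.** Fix $P\le J$ and take the plan that defines $V_{P-1}$. Each phase within which this plan changes forms its own group, with $x_p=\mu_p$. So does phase $P$. Group the other phases before $P$ by the piece that contains them, and let $x_p$ be that piece's value. This gives at most $2k$ groups of consecutive phases. By (6),

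$$\sum_{p\le P}n_p|\mu_p-x_p|\le2V_{P-1}.$$

For cells of these phases that have a predecessor, put $\Gamma=R^r|x_{p'}-x_p|$. For each $r$, a phase is the predecessor of at most one cell. Also $\sum_{r:R^r\le n_p}R^r\le2n_p$. Therefore

$$\sum_{\text{cells}}|\Delta-\Gamma|\le8V_{P-1}. \tag{9}$$

If $\Gamma\ne0$, then $p'$ and $p$ lie in different groups. Take the height of a group to be the length of its longest phase. Then these two groups form a visible pair. Moreover, for each group and each $r$, only its first phase of length at least $R^r$ can have a predecessor outside the group. We conclude:

(F) *The cells with $\Gamma\ne0$ fall into at most $4k$ families. Within a family, the levels $r$ are distinct and $\Gamma/R^r$ is constant.*

**Number of changes.** At most one cell at each level lacks a predecessor. Every other fresh cell has $\Delta\in(R^h,R^{h+1}]$ for some integer $1\le h\le\log_Rt$.

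Fix $h$, and let $P$ be the last phase that contains such a fresh cell. Then $\lambda_P<R^{h+1}$, so $V_{P-1}<kR^h$. By (9), at most $16k$ of these cells have $|\Delta-\Gamma|>R^h/2$. The rest have $\Gamma\in(R^{h-1},R^{h+2}]$, and (F) allows at most $12k$ of them. There are thus $O(k(1+\log_Rt))$ fresh cells in all.

The order changes only at the start of a phase, at the boundary of a fresh cell, or when the predecessor changes within a phase. Within a phase, predecessors move only backward, and each forms a visible pair with that phase. The last case therefore occurs at most $2J$ times. Together with (7), this proves the bound on changes.

**Cost.** Take $P=J$. A recalled cell has $\Delta\le9\lambda_J$, so

$$\Delta\le\Gamma\,\mathbf 1\{\Gamma\le18\lambda_J\}+|\Delta-\Gamma| .$$

The first term sums to at most $36\lambda_J$ in each family. By (F) and (9), $\sum_{\rm recalled}\Delta\le(144R+8)V$.

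A cell has fewer than $R^{r+1}$ periods. Comparing its order with $\mu_p$, and using (7) and (8), gives

$$\sum_j|z_j-d_j|\le(1+4R)\sum_p\lambda_p+R\sum_{\rm recalled}\Delta\le(176R^2+16R)V\le184R^2V .\qquad∎$$

## APPENDIX C: PROOFS OF LEMMAS 2 AND 3

Let $w'$ be the projection of $w+\theta G$ onto a closed convex subset of a Hilbert space, where $\theta>0$. For every $v$ in the set, $\langle w+\theta G-w',v-w'\rangle\le0$. Hence

$$\langle G,v-w'\rangle\le\frac{\|v-w\|^2-\|v-w'\|^2}{2\theta}. \tag{10}$$

### Proof of Lemma 2

Put $\theta=1/(\varepsilon\lambda)$. A *band* $H$ of width $a\in\{1/2,1/4,\dots\}$ is one of the intervals $[a,2a]$ and $[-2a,-a]$.

**One band.** Let $\bar y_j$ be the projection of $y_j$ onto $H$. For real $h$, let $g_j(h)=u$ if $h<\bar y_j$ and $g_j(h)=-o$ otherwise. Start from $f_0(h)=\mathbf 1\{h<\min H\}$ and set

$$f_j(h)=\operatorname{clip}\big(f_{j-1}(h)+a\theta g_j(h)\big).$$

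By induction, $f_j$ is a nonincreasing, right-continuous step function. It equals $1$ to the left of $H$ and $0$ from $\max H$ onward. Thus $f_j(h)=\Pr(X_{j,H}>h)$ for a random point $X_{j,H}\in H$.

For $x\in H$,

$$\mathbb E\,\ell(X_{j,H},y_j)-\ell(x,y_j)=\int_Hg_j(h)\big(\mathbf 1\{h<x\}-f_j(h)\big)\,dh .$$

Apply (10) for each $h$ with step $a\theta$. Over any interval of periods, these differences sum to at most $a/(2a\theta)=\varepsilon\lambda/2$.

Because clipping is monotone and 1-Lipschitz, only the atom at $\bar y_j$ can gain mass in period $j$. It gains at most $a\theta(u+o)$. Consecutive laws of $X_{j,H}$ are therefore within total variation distance $2a\theta$.

**Choosing a band.** Let $G_j(H)=\ell(0,y_j)-\mathbb E\,\ell(X_{j,H},y_j)$. Since $|G_j(H)|\le2a$, the vector $G_j$ is square summable. Start from $w_0=0$, and let $w_j$ be the Euclidean projection of $w_{j-1}+\theta G_j$ onto $\{w\ge0:\sum_Hw(H)\le1\}$. Output $X_{j,H}$ with probability $w_j(H)$, and output $0$ with the remaining probability.

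The feasible set has squared diameter $2$. By (10), the cost on any interval exceeds that of any fixed band, or of the output $0$, by at most $1/\theta=\varepsilon\lambda$. Every nonzero $x\in[-1,1]$ lies in a band, so the cost bound follows.

**Number of changes.** Call period $j$ *relevant* to $H$ if $|y_j|>a/(4\kappa)$, and let $n_H$ count these periods. Summing a geometric series for each $j$ gives

$$\sum_Ha\,n_H\le16\kappa\sum_j|y_j|\le16\kappa\lambda .$$

In any other period, $G_j(H)\le a/(4\kappa)-3a/(4\kappa)=-a/(2\kappa)$.

The projection satisfies $w_j(H)\le(w_{j-1}(H)+\theta G_j(H))^+$, since otherwise lowering that coordinate would give a closer feasible point. The total increase of $w(H)$ is therefore at most $2a\theta n_H$, and its total movement is at most $4a\theta n_H$.

An irrelevant period that ends with $w_j(H)>0$ lowers this weight by at least $a\theta/(2\kappa)$. There are at most $4\kappa n_H$ such periods, so $\sum_jw_j(H)\le(1+4\kappa)n_H$. The expected number of changes is at most

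$$\sum_j\Big(\|w_j-w_{j-1}\|_1+\sum_H2a\theta\,w_j(H)\Big)\le(6+8\kappa)\theta\sum_Ha\,n_H\le\frac{16\kappa(6+8\kappa)}{\varepsilon}.\qquad∎$$

### Proof of Lemma 3

Let $\Lambda=\sum_j|z_j-d_j|\le t$. The budgets of the up blocks sum to at most $\Lambda$.

Budgets have the form $(1+1/k)^r$ for integer levels $r$. Let $\lambda^*$ be the largest budget reached, at level $r^*$. An up block occurred at each level $0,\dots,r^*-1$, so $k(\lambda^*-1)\le\Lambda$. Hence

$$k\lambda^*\le k+\Lambda,\qquad r^*\le k\log_2(1+t).$$

Count a block that is open at the end as a down block. By Lemma 1, there are $O(k\ln t)$ down blocks. The number of up blocks exceeds the number of down blocks by at most $r^*$. Each block contributes $O(1/\varepsilon)$ expected changes, including those at its boundaries. This proves the bound on changes.

Crossings between levels $r-1$ and $r$ alternate in direction. Each down block at level $r$ can thus be matched with a distinct earlier up block that has at least half its budget. The only exception is the first down block at each level $r\le0$. The down budgets therefore sum to at most

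$$2\Lambda+\sum_{r\le0}(1+1/k)^r=2\Lambda+k+1 .$$

The last period of an up block costs nothing. Split the remaining periods of each block at the changes of SSTOPT, and apply Lemma 2 to every part. Clipping does not increase cost. The excess over $\mathrm{OPT}_k$ is at most

$$2\varepsilon\Big(\sum_{\rm blocks}\lambda+k\lambda^*\Big)\le2\varepsilon(4\Lambda+2k+1).$$

By Lemma 1, this is $O(\varepsilon(\mathrm{OPT}_k+k))$. ∎

## APPENDIX D: PROOFS OF LEMMAS 4 AND 5 AND THEOREM 2

### Proof of Lemma 4

Let $f_j(h)=P_j((h,1])$. Keep a reference period $i$, initially $1$, and reset it to $j$ whenever $\mathrm{TV}(P_i,P_j)>\delta$. The triangle inequality gives the stated bound on the number of resets.

Let $q_j$ be the mean of the law with survival function

$$\tilde f=\operatorname{clip}\big((f_i-\delta)/(1-2\delta)\big).$$

Since $|f_i-f_j|\le\delta$, we have $\tilde f\le f_j/(1-2\delta)$ and $1-\tilde f\le(1-f_j)/(1-2\delta)$. A law with survival function $f$ has expected cost $u\int_0^d(1-f)+o\int_d^1f$. Jensen's inequality completes the proof. ∎

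### Proof of Lemma 5

Let $L_j$ and $L'_j$ be one plus the expected costs of $A$ and $A'$ through period $j$. Put $\pi_j=\operatorname{clip}(\tau^{-1}\ln(L'_j/L_j))$. Both cumulative costs are nondecreasing and lie in $[1,1+t]$, so $\sum_j|\pi_j-\pi_{j-1}|\le\nu$. In period $j$, mix the two rules' laws with weight $\pi_{j-1}$ on $A$. This gives the bound on $S$.

For $\xi\in[0,\tau]$, call $A$ the leader at time $j$ if $e^\xi L_j<L'_j$, and call $A'$ the leader otherwise. In period $j$, the quantity $\min\{e^\xi L_j,L'_j\}$ grows by at least that period's expected cost for the leader at time $j$. The leaders' total cost is thus at most $\min\{e^\tau L_t,L'_t\}$. For uniform $\xi$, the leader is $A$ with probability $\pi_j$. Replacing $\pi_j$ by $\pi_{j-1}$ adds at most $\nu$, which proves the cost bound.

For deterministic rules, apply Lemma 4 to the Bernoulli laws with means $\pi_{j-1}$. Taking $d=0$ and $d=1$ shows that the resulting numbers $\tilde\pi_j$ satisfy

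$$\tilde\pi_j\le\frac{\pi_{j-1}}{1-2\delta},\qquad 1-\tilde\pi_j\le\frac{1-\pi_{j-1}}{1-2\delta}.$$

They change at most $\nu/\delta$ times. Order the average of the two rules' orders with weight $\tilde\pi_j$ on $A$, and use the convexity of $\ell$. ∎

### Proof of Theorem 2

**One target.** Let $1<\alpha\le t$ and $\varepsilon=\min\{1,\alpha-1\}$. We claim that an online rule achieves

$$L\le\alpha\big(\mathrm{OPT}_k+O(k\ln t/\varepsilon)\big) \tag{11}$$

with $O(k\ln t/\ln\alpha)$ expected changes, and that a deterministic rule does so with $O(k\ln t/(\varepsilon\ln\alpha))$ changes.

If $\alpha\ge736\kappa$, run ANCHOR with $R=\lfloor\sqrt{\alpha/(184\kappa)}\rfloor\ge2$ and delay it by one period. Here $\ln\alpha=O(\ln R)$, so Lemma 1 gives both claims.

Otherwise $\ln\alpha=O(\varepsilon)$. Run REFINE with accuracy a sufficiently small constant times $\varepsilon$, and delay it. By Lemma 3, its cost is at most $(1+\varepsilon/3)\mathrm{OPT}_k+O(k\ln t/\varepsilon)$, and it makes $O(k\ln t/\varepsilon)$ expected changes. Lemma 4 with $\delta=\varepsilon/12$ gives the deterministic rule, because $(1+\varepsilon/3)/(1-\varepsilon/6)\le1+\varepsilon$.

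**All targets.** For $0\le i\le i^*=\lfloor\log_2N\rfloor$, put

$$\beta_i=\alpha_{2^i},\qquad \tau_i=\tfrac13\ln\beta_i,\qquad \delta_i=2^{-i}\varepsilon_{2^i}/48 .$$

Let $A_i$ be the rule in (11) for $2^{i+1}$ pieces and factor $\beta_i^{1/3}$. Its accuracy parameter $\min\{1,\beta_i^{1/3}-1\}$ is at least $\varepsilon_{2^i}/6$. Set $M_{i^*}=A_{i^*}$. For $i<i^*$, obtain $M_i$ by applying Lemma 5 to $(A,A')=(A_i,M_{i+1})$ with $\tau=\tau_i$, and with $\delta=\delta_i$ in the deterministic case. The final rule is $M_0$.

Fix $k\le N$ and choose $i$ with $2^i\le k<2^{i+1}$. On the way from $A_i$ to $M_0$, the cost bound is multiplied by $e^{\tau_i}=\beta_i^{1/3}$ at most once. In the deterministic case it is also multiplied by at most

$$\prod_{h\le i}(1-2\delta_h)^{-1}\le\exp\Big(4\sum_{h\le i}\delta_h\Big)\le e^{\varepsilon_{2^i}/6}\le\beta_i^{1/3}.$$

There are at most $i+1\le k$ merges on the way, and each adds $O(\ln t/\varepsilon_1)$ before these factors are applied. Hence

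$$L(M_0)\le\beta_i\big(\mathrm{OPT}_{2^{i+1}}+O(k\ln t/\varepsilon_1)\big).$$

Since $\beta_i\le\alpha_k$ and $\mathrm{OPT}_{2^{i+1}}\le\mathrm{OPT}_k$, this proves (1) for a large enough $c_1$.

Rule $A_i$ and merge $i$ contribute $O(2^i\ln t/\ln\beta_i)$ expected changes in the randomized case. They contribute $O(2^i\ln t/(\varepsilon_{2^i}\ln\beta_i))$ changes in the deterministic case. For any nonnegative, nonincreasing $\phi$,

$$\sum_{i\le i^*}2^i\phi(2^i)\le2\sum_{k\le N}\phi(k).$$

The totals are therefore $O(\Psi_{\rm rand})$ and $O(\Psi_{\rm det})$. ∎

## APPENDIX E: PROOF OF PROPOSITION 1

In period $j$, order $1$ with probability $p_{j-1}$ and $0$ otherwise, starting from $p_0=0$. Let $\ell_j$ be the expected period cost and $L_j=\ell_1+\dots+\ell_j$. Update

$$p_j=\operatorname{clip}(p_{j-1}+\eta_jg_j),\qquad \eta_j=N/(N+L_{j-1}),$$

where $g_j=u$ if $d_j=1$ and $g_j=-o$ otherwise.

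Let $\varphi(p)=(p-\frac12)^2/2$ and $m_j=|p_j-p_{j-1}|$. For an upward move, $\eta_j\ell_j\ge m_j(1-p_{j-1})$. For a downward move, $\eta_j\ell_j\ge m_jp_{j-1}$. In both cases, convexity of $\varphi$ gives

$$\eta_j\ell_j+\varphi(p_j)-\varphi(p_{j-1})\ge m_j/2 .$$

Since $\varphi(p_t)\le\varphi(0)$ and $x\le2\ln(1+x)$ on $[0,1]$,

$$S\le\sum_jm_j\le2\sum_j\eta_j\ell_j\le4N\ln(1+t).$$

Now apply (10) on each piece of SSTOPT. Because $1/\eta_j$ is nondecreasing, summation by parts shows that the previewed probabilities $p_j$ have excess cost at most $(N+L_t)/(2N)$ per piece. The delay adds at most $\sum_jm_j$. Hence

$$L_t\le\mathrm{OPT}_k+\frac{k(N+L_t)}{2N}+4N\ln(1+t).$$

Rearranging and using $(1-k/(2N))^{-1}\le1+k/N$ for $k\le N$ proves the claim. ∎
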